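\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\begin{document}
\begin{frontmatter}

\title{The optimal rate of regulation for inertially coupled nonholonomic systems with uncertain viscous slip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how quickly a bracket-generating mechanical system can be regulated to a point when its constraints are produced by viscous friction of level $\mu$ and relative uncertainty $\varepsilon>0$. Let $d$ be the sub-Riemannian distance to the target and $r$ the degree of nonholonomy there. If the inertia couples every actuated direction to the slip, then every robustly regulating causal controller has $\limsup t\,d^{r-1}\geq c\varepsilon/\mu$ for some admissible friction. A local version holds for the Chaplygin sleigh with an offset centre of mass. In both cases a fixed, known and arbitrarily small friction asymmetry already rules out exponential stabilisation. Conversely, for every bracket-generating system, potential energy shaping with singular damping injection achieves $\limsup t\,d^{r-1}\leq C/\mu$. It does so from rest in any compact subset of an open set of full measure, with gains chosen from bounds on the inertia and damping.
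\end{abstract}

\end{frontmatter}

\section{Introduction}
A blade or a wheel resists sideways motion by friction, and a nonholonomic constraint is the idealisation in which this friction is infinite. \cite{Car33} first examined this limit for the Chaplygin sleigh. It was justified for general viscous friction by \cite{Bre81} and \cite{Kar81}. The convergence of trajectories is not uniform in time \citep{Eld16}, so asymptotic properties of the ideal model need not hold for any finite friction. The rate of set-point regulation is one such property.

The ideal system cannot be asymptotically stabilised by smooth static feedback \citep{Bro83}, and much work has gone into obtaining fast convergence by other means. Exponential rates were obtained with discontinuous feedback by \cite{Ast96} and with homogeneous time-varying feedback by \cite{MM97}. The unicycle can even be stabilised in small time \citep{ACP20}. Homogeneous laws can be fragile under errors in the vector fields \citep{LMS99}, but hybrid laws restore exponential convergence \citep{MS99}. Slip was treated as a singular perturbation, for a tracking problem, by \cite{ACB95}. For vessels with known sway damping, \cite{PK26} remove the slip by a velocity-dependent shift of the reference point.

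Energy shaping laws for ideal constraints were given by \cite{FSS12}, by \cite{FDM18} for the Chaplygin sleigh, and by \cite{FDRM18} for chained structures. The last two works inject damping that becomes infinite at the target. Its purpose there is to keep the state away from a singular set, and it slows the final approach. We show that, once friction is uncertain, a slow final approach is unavoidable and singular damping of the right order is optimal.

Specifically, let $d$ be the sub-Riemannian distance to the target and $r$ the degree of nonholonomy. Under a coupling condition on the inertia, no causal controller can guarantee that $d$ decays faster than $t^{-1/(r-1)}$, however strong the viscous friction and however small its uncertainty. This bound is global when all actuated directions are coupled to the slip. For the sleigh it applies to motions that stay near the target. We then attain the same rate for every bracket-generating system by static energy shaping, with damping of order $d^{1-r}$. This second result is semi-global on an open set of configurations of full measure, and requires initial velocities that are small relative to the friction. We know of no earlier version of either result.

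The paper is organised as follows. Section \ref{sec:prob} gives the model and the problem, and Section \ref{sec:lower} proves the limit on the rate. The control law is constructed in Section \ref{sec:ctrl} and analysed in Section \ref{sec:stab}. Section \ref{sec:sleigh} treats the sleigh explicitly and Section \ref{sec:concl} concludes.

\textbf{Notation:}
Gradients are column vectors, $e_1$ is the first standard basis vector, and $Xg$ is the derivative of $g$ along a vector field $X$. The letters $c,C$ denote positive constants that may change between lines, and $a\asymp b$ means $cb\leq a\leq Cb$. Differential inequalities hold almost everywhere in time.

\section{Problem formulation}\label{sec:prob}
\subsection{Nonholonomic model with slip}
Let $q\in\mathbb R^n$ be the configuration. The velocity $\nu=(v,\sigma)$ consists of an actuated part $v\in\mathbb R^m$, $2\leq m<n$, and a slip $\sigma\in\mathbb R^k$. With momentum $P=(p,\pi)=M(q)\nu$, the port-Hamiltonian model is
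\begin{equation}\label{model}
\begin{split}
\dot q&=S(q)\nabla_P\mathcal H=Q(q)v+N(q)\sigma,\\
\dot P&=-S^\top\nabla_q\mathcal H+J(q,P)\nabla_P\mathcal H
+\begin{bmatrix}u-D(q,\nu)v\\-f\end{bmatrix},\\
\mathcal H&=\tfrac12P^\top M^{-1}(q)P.
\end{split}
\end{equation}
The matrices $Q,N,M,J$ are smooth, $Q$ has rank $m$, and $S=[Q\ N]$ has rank $n$. Further, $M=M^\top>0$, and $J$ is skew-symmetric and linear in $P$. The damping $D=D^\top\geq0$ is locally Lipschitz, $D_0(q)=D(q,0)$ is smooth, and $|D-D_0|\leq C|\nu|$ for bounded $q$. The ideal model is obtained by imposing $\sigma=0$, with $f$ as the Lagrange multiplier.

A \emph{friction law} is a function $f(t,q,\nu)$ that is measurable in $t$ and locally Lipschitz in $(q,\nu)$, uniformly in $t$. Given $\mu>0$ and $0<\varepsilon\leq\frac12$, it is \emph{admissible} if
\begin{equation}\label{adm}
|f-\mu\sigma|\leq\varepsilon\mu|\sigma|.
\end{equation}
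Admissible laws are dissipative, since they satisfy
\begin{equation}\label{diss}
\sigma^\top f\geq\tfrac12\mu|\sigma|^2.
\end{equation}

\begin{assum}\label{A1}
The columns $X_1,\dots,X_m$ of $Q$ and their iterated Lie brackets span $\mathbb R^n$ at every point.
\end{assum}

Let $r\geq2$ be the least integer such that the brackets of length at most $r$ span $\mathbb R^n$ at $q=0$. Let $d(q)$ be the infimum of $\int|v|\,dt$ over solutions of $\dot q=Qv$ that join $q$ to $0$.

The last $k$ components of the momentum satisfy
\begin{equation}\label{pi}
\pi=B(q)v+M_\sigma(q)\sigma,\qquad \dot\pi=\Xi(q,\nu)-f,
\end{equation}
where $B$ and $M_\sigma$ are blocks of $M$, and $\Xi$ is quadratic in $\nu$. The next assumption is used only for the lower bound.

\begin{assum}\label{A2}
One of the following holds.
\begin{enumerate}[(a)]
\item $\operatorname{rank}B(0)=m$.
\item $\operatorname{rank}B(0)=m-1$, and $B(q)e_1=0$ and $\Xi(q,e_1)=0$ for all $q$ near $0$.
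\end{enumerate}
\end{assum}

In case (a), every acceleration from rest loads the contacts. If $k\geq m$, this holds for an open dense set of matrices $M(0)$. It also holds for a differential-drive robot when $\sigma$ is the difference between the body velocity and the velocity dictated by the wheels, because $\pi$ is then the momentum of the body. Case (b) permits one direction along which motion needs no contact force. The sleigh is of this type.

\subsection{Problem statement}
Fix an initial state. A \emph{causal controller} assigns to each admissible friction law a locally integrable input and a corresponding solution of \eqref{model} on $[0,\infty)$. Two laws that agree for $t<T$ must give the same solution on $[0,T]$. This includes all well-posed static, dynamic, time-varying and hybrid feedbacks. The controller may know the model and the past and present friction, and its input need not be bounded.

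The controller is \emph{robustly regulating} if $(q,\nu)\to0$ for every admissible law. Our objective is to estimate
\begin{equation}\label{value}
\varrho=\inf\ \sup_f\ \limsup_{t\to\infty}\ t\,d(q(t))^{r-1},
\end{equation}
where the infimum is over robustly regulating controllers and the supremum is over admissible laws. If $0<\varrho<\infty$, then $t^{-1/(r-1)}$ is the best rate that can be guaranteed.

\section{Limit on the rate of regulation}\label{sec:lower}
The informal reason for the limit is as follows. A manoeuvre of size $d$ and duration $T$ gains about $d^r$ in the hardest direction. It passes a momentum of order $d/T$ through the contacts, which causes an uncertain slip of order $\varepsilon d/(\mu T)$. Progress therefore requires $T\gtrsim\varepsilon/(\mu d^{r-1})$. We now prove this for arbitrary inputs.

\subsection{Transformation $q\to z$}
We use the standard theory of privileged coordinates \citep{Bel96,Jea14}. There are coordinates $z$ centred at $q=0$ and integer weights
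\[
1=r_1=\dots=r_m<r_{m+1}\leq\dots\leq r_n=r
\]
such that $X_i(0)=\partial/\partial z_i$ and, near the origin,
\begin{equation}\label{priv}
d\asymp\sum_j|z_j|^{1/r_j},\qquad X_iz_j=a_{ij}(z)+O(d^{r_j}).
\end{equation}
Each $a_{ij}$ is a weighted-homogeneous polynomial of degree $r_j-1$. The fields $\hat X_i=\sum_ja_{ij}\,\partial/\partial z_j$ generate a finite-dimensional Lie algebra $\mathfrak g$ that spans $\mathbb R^n$ at every point. These properties persist for any coordinates that have the same differentials at $0$ and satisfy $z_j=O(d^{r_j})$.

We may assume that $X_1=\partial/\partial z_1$. To see this, use as new coordinates the flow time of $X_1$ from $\{z_1=0\}$ and the coordinates of the starting point. The flow time is $O(d)$, so the starting point is at distance $O(d)$ from the origin and its $j$th coordinate is $O(d^{r_j})$. The differentials at $0$ are unchanged.

At the origin $Q^\top\nabla z_n=0$ and $S$ has rank $n$. Hence $b=N^\top(0)\nabla z_n(0)$ is nonzero, and we scale $z_n$ so that $|b|=1$.

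\begin{lem}\label{lem:est}
Under Assumptions \ref{A1} and \ref{A2} there are smooth $R(q)$ and $\psi(q)$, with $R(0)=I$, and constants $d_0,C_1$ independent of $\mu$ and $\varepsilon$, with the following property. Put
\[
\Pi=R\pi,\qquad G=\psi^\top\Pi,\qquad\omega=\mu d+|\nu|.
\]
For $d\leq d_0$, the matrix $R$ is invertible and, for any input and any admissible friction,
\begin{align}
|\dot z_n-b^\top\sigma|&\leq C_1\big(d^{r-1}|\Pi|+d|\sigma|\big),\label{e1}\\
|\dot\Pi+f|&\leq C_1\big(|\Pi|^2+\omega|\sigma|\big),\label{e2}\\
\dot G&\geq\tfrac12|\Pi|^2-C_1\omega|\sigma|,\quad |G|\leq C_1d|\Pi|.\label{e3}
\end{align}
\end{lem}
\begin{pf}
Let $\hat v=v$ in case (a) and $\hat v=v-v_1e_1$ in case (b). By \eqref{pi}, near $q=0$ the vector $\hat v$ is a linear function of $(\pi,\sigma)$ with smooth coefficients. In case (b), $\Xi$ has no term in $v_1^2$. In both cases, therefore,
\[
\Xi=v_1A(q)\pi+O(|\pi|^2+|\nu||\sigma|)
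\]
for a smooth matrix $A$, with $A=0$ in case (a). Define $R$ by $X_1R=-RA$ and $R=I$ on $\{z_1=0\}$. The terms in $v_1\pi$ then cancel, leaving
\[
\dot\Pi=-Rf+O(|\pi|^2+|\nu||\sigma|).
\]
As $R=I+O(d)$ and $|f|\leq2\mu|\sigma|$, this gives \eqref{e2}.

Next, $X_1z_n=0$ and $X_iz_n=O(d^{r-1})$ for all $i$. Thus $\dot z_n=b^\top\sigma+O(d^{r-1}|\hat v|+d|\sigma|)$, which gives \eqref{e1}.

Finally, let $\psi=B(0)(z_1,\dots,z_m)^\top$, so that $\psi=O(d)$. In case (b), $X_1\psi=0$. In both cases,
\[
\dot\psi=B(0)\hat v+O(d|\hat v|+|\sigma|)=\Pi+O(d|\Pi|+|\sigma|).
\]
Together with \eqref{e2}, this yields $\dot G\geq(1-Cd)|\Pi|^2-C\omega|\sigma|$. Taking $d_0$ small proves \eqref{e3}. \qed
\end{pf}

\subsection{Asymmetric friction}
We need only the admissible laws
\begin{equation}\label{ratchet}
f=\mu\sigma-s(t)\,\varepsilon\mu|\sigma|\,b,\qquad s(t)\in\{-1,1\}.
\end{equation}
For $k=1$ and constant $s$, this describes a blade with friction coefficients $\mu(1\pm\varepsilon)$ on its two edges.

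Let $\Lambda=4C_1+2$ and define
\[
\ell=\mu z_n+b^\top\Pi,\qquad
\Psi_\pm=s\ell\pm\tfrac\varepsilon4|\Pi|+\Lambda G.
\]
The shifted position $\ell/\mu$ is analogous to the zero-sideslip point of \cite{PK26}. It removes the effect of the symmetric part of \eqref{ratchet}, while the remainder acts on it as a ratchet. We work in the neighbourhood
\begin{equation}\label{nbhd}
\mathcal N=\{(q,\nu)\mid d(q)\leq c_0\varepsilon,\ |\nu|\leq c_0\varepsilon\mu\},
\end{equation}
where $c_0=\min\{d_0,\,1/(16(\Lambda+3)C_1)\}$.

\begin{lem}\label{lem:mono}
In $\mathcal N$ we have $\Lambda|G|\leq\varepsilon|\Pi|/16$. Moreover, under \eqref{ratchet} with $s$ constant, every motion in $\mathcal N$ satisfies
\begin{equation}\label{mono}
\dot\Psi_\pm\geq|\Pi|^2-C_1\mu\,d^{r-1}|\Pi|.
\end{equation}
\end{lem}
\begin{pf}
The first claim follows from \eqref{e3}. By \eqref{e1}, \eqref{e2} and \eqref{ratchet},
\begin{align*}
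s\dot\ell&\geq\varepsilon\mu|\sigma|-C_1\big(\mu d^{r-1}|\Pi|+|\Pi|^2+2\omega|\sigma|\big),\\
\tfrac\varepsilon4|\dot\Pi|&\leq\tfrac12\varepsilon\mu|\sigma|+C_1\big(|\Pi|^2+\omega|\sigma|\big).
\end{align*}
Adding $\Lambda\dot G$ gives \eqref{mono} with the additional term
\[
\big(\tfrac12\varepsilon\mu-(\Lambda+3)C_1\omega\big)|\sigma|
\]
on the right. This is nonnegative, as $\omega\leq2c_0\varepsilon\mu$ in $\mathcal N$. \qed
\end{pf}

\subsection{Lower bound}
The input does not appear in \eqref{mono}, so its consequences apply to all controllers.

\begin{prop}\label{prop:lower}
Let Assumptions \ref{A1} and \ref{A2} hold and put $c_1=1/(32C_1)$.
\begin{enumerate}[(i)]
\item Let $s\equiv1$ in \eqref{ratchet}. Any motion that starts at rest with $z_n>0$, remains in $\mathcal N$ and has $(q,\nu)\to0$ satisfies
\begin{equation}\label{integral}
\int_0^\infty d(q(t))^{r-1}dt\geq\frac{c_1\varepsilon}{\mu}.
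\end{equation}
\item Take an initial state in $\mathcal N$ with $(z_n,\pi)\neq0$, and any causal controller. For some $s(\cdot)$, the motion either leaves $\mathcal N$ or satisfies
\begin{equation}\label{limsup}
\limsup_{t\to\infty}\,t\,d(q(t))^{r-1}\geq\frac{c_1\varepsilon}{\mu}.
\end{equation}
\item In case (a), take any nonzero initial state and any robustly regulating controller. Then \eqref{limsup} holds for some $s(\cdot)$.
\end{enumerate}
\end{prop}
\begin{pf}
(i) Let $I$ be the integral in \eqref{integral}, assumed finite. As $\Pi\to0$, the function $|\Pi|$ attains its maximum $\bar\Pi$ at some time $T$. Integrate \eqref{mono} for $\Psi_-$ over $[0,T]$ and for $\Psi_+$ over $[T,\infty)$. We have $\Psi_-(0)=\mu z_n(0)$, $\Psi_+(T)-\Psi_-(T)=\varepsilon\bar\Pi/2$ and $\Psi_+\to0$. Hence
\[
0\geq\mu z_n(0)+\bar\Pi\big(\tfrac\varepsilon2-C_1\mu I\big).
\]
Since $z_n(0)>0$, it follows that $I>\varepsilon/(2C_1\mu)$.

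(ii) Choose the initial sign so that $s\ell\geq0$. Hold it until $s\ell=-\varepsilon|\Pi|/8$, reverse it, and repeat. Causality makes this recursion well defined. We may suppose that the motion remains in $\mathcal N$. The function $\Psi=\Psi_+$ is initially positive, jumps upwards at reversals, and satisfies
\begin{equation}\label{sandwich}
\tfrac{\varepsilon}{16}|\Pi|\leq\Psi\leq\mu|z_n|+2|\Pi|.
\end{equation}
Between reversals, \eqref{mono} therefore gives
\begin{equation}\label{gron}
\dot\Psi\geq|\Pi|^2-\frac{\mu d^{r-1}}{2c_1\varepsilon}\Psi.
\end{equation}
Thus $\Psi$ is bounded away from zero on bounded time intervals. At successive reversals $\ell=\pm\varepsilon|\Pi|/8\neq0$, with alternating signs. An accumulation of reversals would force $\ell,\Pi\to0$, and hence $\Psi\to0$, in finite time. So $s$ is piecewise constant and defined on $[0,\infty)$.

Suppose that \eqref{limsup} fails. For large $t$, \eqref{gron} becomes $\dot\Psi\geq|\Pi|^2-\Psi/(2t)$, so $\Psi\geq ct^{-1/2}$. On the other hand, $|z_n|\leq Cd^r=O(1/t)$. By \eqref{sandwich}, $|\Pi|\geq\Psi/4$ eventually. For large $t$ we then have
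\[
\dot\Psi\geq\frac{\Psi^2}{16}-\frac{\Psi}{2t}\geq\frac{\Psi^2}{32}.
\]
This makes $\Psi$ unbounded, which is impossible in $\mathcal N$.

(iii) Let $\mathcal N'$ be the set \eqref{nbhd} with $c_0$ halved. We claim that a motion which is nonzero at time $t_0$ and converges to zero has a time $t_1\geq t_0$ at which it lies in $\mathcal N'$ with $\pi\neq0$.

Indeed, choose $t'\geq t_0$ such that the state is nonzero at $t'$ and lies in $\mathcal N'$ from then on. If $\pi\equiv0$ on $[t',\infty)$, then \eqref{e2} gives
\[
\tfrac12\mu|\sigma|\leq|f|\leq C_1\omega|\sigma|\leq\tfrac14\mu|\sigma|.
\]
Hence $\sigma\equiv0$, and $v\equiv0$ because $B$ is injective. The state would be constant and nonzero. This contradiction proves the claim.

Now start with $s\equiv1$, find $t_1$, and apply (ii) from that time. Either \eqref{limsup} holds or the motion is outside $\mathcal N$ at a later time $t_2$. In the latter case, keep the signal on $[0,t_2)$ and repeat the construction from $t_2$. If this never ends, concatenation gives one measurable signal whose motion passes infinitely often between $\mathcal N'$ and the complement of $\mathcal N$. A continuous motion that converges to zero cannot do so. \qed
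\end{pf}

\begin{cor}\label{cor:exp}
Under Assumptions \ref{A1} and \ref{A2}, consider the time-invariant system \eqref{model}, \eqref{ratchet} with $s\equiv1$. There are no $\lambda>0$ and class $\mathcal K$ function $\beta$ such that every state near zero admits an input with
\[
|(q,\nu)(t)|\leq\beta(|(q,\nu)(0)|)\,e^{-\lambda t},\qquad t\geq0.
\]
\end{cor}
\begin{pf}
By \eqref{priv}, $d\leq C|q|^{1/r}$ near zero. As the initial state tends to zero, such motions would stay in $\mathcal N$ and the integral in \eqref{integral} would tend to zero. This contradicts (i). \qed
\end{pf}

The corollary involves no uncertainty and covers open-loop inputs. It holds for arbitrarily large $\mu$ and arbitrarily small $\varepsilon>0$.

\section{Discontinuous control law}\label{sec:ctrl}
Only Assumption \ref{A1} is needed for the design. We first construct a velocity field that approaches the origin at speed of order $d^r$. We then realise it as a balance between a potential force and a damping force.

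\subsection{Transformation $z\to w$}
In the spirit of \cite{Ast96} and \cite{FDM18}, define for $z_1>0$
\begin{equation}\label{w}
\tau=\log z_1,\qquad w_j=z_j/z_1^{r_j},\quad j=2,\dots,n.
\end{equation}
Where $w$ is bounded and $z_1$ is small, \eqref{priv} gives $d\asymp z_1$ and
\begin{equation}\label{scale}
|\dot\tau|+|\dot w|\leq C\big(|v|/z_1+|\sigma|/z_1^r\big).
\end{equation}
If $\sigma=0$ and $v=-z_1(1,\alpha)$, with $\alpha=(\alpha_2,\dots,\alpha_m)$ bounded, then
\begin{equation}\label{blow}
\dot\tau=-1+O(z_1),\qquad\dot w=-F(w,\alpha)+O(z_1),
\end{equation}
where $F_j=-r_jw_j+\sum_{i\geq2}\alpha_ia_{ij}(1,w)$. The polynomial $a_{ij}$ involves only variables of weight less than $r_j$, so $F$ is triangular.

The linearisation at $w=0$ need not be controllable. We therefore follow a periodic solution instead, using a variant of the nonsingular controls of \cite{Son92}.

\begin{lem}\label{lem:per}
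The system $dw/d\tau=F(w,\alpha)$ has a smooth periodic solution $(\bar w,\bar\alpha)$ whose linearisation is controllable over one period.
\end{lem}
\begin{pf}
See the appendix. \qed
\end{pf}

\begin{lem}\label{lem:funnel}
There are a smooth periodic matrix $L(\tau)>0$, a smooth function $\alpha(\tau,w)$ periodic in $\tau$, and $a>0$ with the following property. Put $h_0=-(1,\alpha)$, $\xi=w-\bar w(\tau)$ and
\[
\Phi=z_1+\xi^\top L\xi,\qquad \mathcal F_a=\{z_1>0,\ \Phi<a\}.
\]
In $\mathcal F_{3a}$, solutions of $\dot q=z_1Qh_0$ satisfy
\begin{equation}\label{funnel}
\dot\Phi\leq-\tfrac12\Phi,\qquad|\dot\tau+1|\leq\tfrac14.
\end{equation}
\end{lem}
\begin{pf}
Let $(\mathsf A,\mathsf B)$ be the linearisation in Lemma \ref{lem:per}, with transition matrix $\Theta=\Theta(\tau,\tau')$. Since $\mathsf A$ is triangular with diagonal entries $-r_j$, $\Theta$ is bounded for $\tau\geq\tau'$. The matrix
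\[
\Gamma(\tau)=\int_{-\infty}^\tau e^{\tau'-\tau}\,\Theta\,\mathsf B(\tau')\mathsf B^\top(\tau')\,\Theta^\top d\tau'
\]
is periodic and positive definite. Its inverse $L$ satisfies
\[
dL/d\tau=L-L\mathsf A-\mathsf A^\top L-L\mathsf B\mathsf B^\top L.
\]
Take $\alpha=\bar\alpha+\mathsf B^\top L\xi$. By \eqref{blow},
\[
\dot\xi=-(\mathsf A+\mathsf B\mathsf B^\top L)\xi+O(|\xi|^2+z_1),
\]
and hence $\dot\Phi\leq-\Phi-|\mathsf B^\top L\xi|^2+C\Phi^{3/2}$ for small $\Phi$. A small $a$ gives \eqref{funnel}. \qed
\end{pf}

The set $\mathcal F_a$ is a funnel with its tip at the origin, and almost every configuration can be led into it. Almost global smooth feedbacks go back to \cite{Rif05}. The version needed here follows from value function arguments of the kind used by \cite{RT09}.

\begin{lem}\label{lem:ext}
There are an open set $U\subset\mathbb R^n\setminus\{0\}$ of full measure, containing $\mathcal F_a$, and a smooth $h:U\to\mathbb R^m$ with $h=z_1^rh_0$ on $\mathcal F_a$, such that every solution of $\dot q=Qh$ starting in $U$ remains in $U$ and enters $\mathcal F_a$.
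\end{lem}
\begin{pf}
See the appendix. \qed
\end{pf}

\subsection{Regulation control law}
Let $\varphi_t$ be the flow of $Qh$. By \eqref{funnel}, it exists for all $t\geq0$, and $\Phi\to0$ along it. In particular, $h$ has no zeros. Using a cut-off in $\Phi$, choose smooth positive functions $\chi,\phi$ on $\mathbb R^n\setminus\{0\}$ such that
\[
\chi=z_1,\qquad\phi=-z_1^{r+1}(\nabla z_1)^\top Qh_0\quad\text{on }\mathcal F_{2a}.
\]
Define on $U$
\begin{equation}\label{VK}
\begin{split}
V(q)&=\int_0^\infty\phi(\varphi_t(q))\,dt,\qquad g=Q^\top\nabla V,\\
K&=\frac{gg^\top}{\phi}+\chi^{1-r}\Big(I-\frac{hh^\top}{|h|^2}\Big).
\end{split}
\end{equation}
On $\mathcal F_a$ we have $V=z_1^2/2$. Every orbit enters this open invariant set, so $V$ is smooth and positive on $U$. Since $g^\top h=-\phi$, the matrix $K$ is symmetric positive definite and $Kh=-g$. The control law is
\begin{equation}\label{law}
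u=-k_pQ^\top\nabla V-k_dKv=-k_dK(v-\gamma h),
\end{equation}
with gains $k_p,k_d>0$ and $\gamma=k_p/k_d$.

\begin{rem}
The set $U$ and the functions $V,K$ are built from $Q$ alone. The law uses neither the inertia, the damping and the friction, nor a measurement of the slip.
\end{rem}

\begin{rem}
With ideal constraints, the closed loop is port-Hamiltonian with energy $\mathcal H+k_pV$ and damping $D+k_dK$. With slip, the energy balance contains the term $k_p(\nabla V)^\top N\sigma$, which has no sign in general. Passivity alone therefore does not prove convergence.
\end{rem}

\section{Stability analysis}\label{sec:stab}
The analysis has three steps. We bound a weighted velocity error, show that the configuration reaches the funnel, and show that slip cannot push it out.

\begin{prop}\label{prop:upper}
Let Assumption \ref{A1} hold and let $\mathcal C\subset U$ be compact. There is $\delta\in(0,1)$, independent of $\mu$, with the following property. Put $\kappa=\min\{k_d,\mu\}$ and suppose that
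\begin{equation}\label{gains}
k_d\geq1/\delta,\quad\gamma\leq\delta\kappa,\quad q(0)\in\mathcal C,\quad|\nu(0)|\leq\delta\kappa.
\end{equation}
Then, for every friction law satisfying \eqref{diss}, the closed loop \eqref{model}, \eqref{law} has a unique solution on $[0,\infty)$, with $q(t)\in U$, and
\begin{align}
\limsup_{t\to\infty}\,t\,d(q(t))^{r-1}&\leq C/\gamma,\label{rate}\\
|\nu(t)|+|u(t)|&=O\big(t^{-r/(r-1)}\big).\label{rateu}
\end{align}
Besides $Q$ and $\mathcal C$, the number $\delta$ depends only on bounds for the coefficients of \eqref{model} on a bounded set.
\end{prop}
\begin{pf}
By compactness, there is $T\geq1$ with $\varphi_T(\mathcal C)\subset\mathcal F_{a/2}$. Let $\Omega_0\subset U$ be a compact neighbourhood of $\varphi_{[0,T]}(\mathcal C)$, and let $\Omega=\Omega_0\cup\mathcal F_a$. All estimates below hold while $q\in\Omega$, with constants independent of $\mu,k_p,k_d,\delta$ and $f$.

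On $\Omega$, the functions $\chi^{-r}h$, $\chi^{r-1}K$ and $\chi^{r-1}D_0$ are bounded, and $\chi^{r-1}K\geq cI$. Their time derivatives, and that of $\log\chi$, are bounded by
\begin{equation}\label{der}
C\big(|v|/\chi+|\sigma|/\chi^r\big).
\end{equation}
On $\Omega_0$ these facts follow from compactness. On $\mathcal F_a$ they follow from \eqref{scale}, periodicity in $\tau$, and the formula
\[
z_1^{r-1}K=\frac{\bar g\bar g^\top}{-\bar g^\top h_0}+I-\frac{h_0h_0^\top}{|h_0|^2},\qquad\bar g=Q^\top\nabla z_1,
\]
in which $-\bar g^\top h_0\geq\frac34$ by \eqref{funnel}.

\emph{Step 1: velocity error.} Define
\begin{gather*}
v_*=\gamma(K+D_0/k_d)^{-1}Kh,\qquad\tilde\nu=(v-v_*,\sigma),\\
Z=\frac{(\tilde\nu^\top M\tilde\nu)^{1/2}}{\gamma\chi^{2r-1}}.
\end{gather*}
Then $|v_*|\leq C\gamma\chi^r$ and $|v_*-\gamma h|\leq C\delta\gamma\chi^r$. Since $\chi$ is bounded on $\Omega$,
\begin{equation}\label{dev}
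|v-\gamma h|/\chi+|\sigma|/\chi^r\leq C\gamma\chi^{r-1}(\delta+Z).
\end{equation}
Thus \eqref{der} is at most $C\gamma\chi^{r-1}(1+Z)$, and
\[
|\nu|\leq C\gamma\chi^r(1+Z),\qquad|\dot v_*|\leq C\gamma^2\chi^{2r-1}(1+Z).
\]
From \eqref{law},
\begin{equation}\label{uform}
u-D_0v=-(k_dK+D_0)(v-v_*).
\end{equation}
Substitution in \eqref{model} gives
\[
M\dot{\tilde\nu}=-\begin{bmatrix}(k_dK+D_0)(v-v_*)\\f\end{bmatrix}+O(|\dot v_*|+|\nu|^2).
\]
Multiply by $\tilde\nu^\top$. By \eqref{diss} and $K\geq cI$, the first term contributes at most $-c\kappa|\tilde\nu|^2$. Using also $|\dot M|\leq C|\nu|$ and $|\dot\chi|/\chi\leq C\gamma(1+Z)$, we obtain
\begin{equation}\label{Z}
\dot Z\leq-2c_2\kappa Z+C_2\gamma(1+Z^2)
\end{equation}
for some constants $c_2,C_2>0$.

By \eqref{gains}, $Z(0)\leq C\delta\kappa/\gamma$. As long as $Z\leq c_2\kappa/(C_2\gamma)$, we have $\dot Z\leq-c_2\kappa Z+C_2\gamma$, and so
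\begin{equation}\label{Zb}
Z(t)\leq C\delta\Big(\frac\kappa\gamma e^{-c_2\kappa t}+1\Big).
\end{equation}
For small $\delta$, the right-hand side is strictly below $c_2\kappa/(C_2\gamma)$. Hence \eqref{Zb} holds for as long as $q\in\Omega$.

\emph{Step 2: reaching the funnel.} By \eqref{dev} and \eqref{Zb}, the integral of $|\dot q-\gamma Qh|$ up to any time $t\leq T/\gamma$ is at most $C\delta$. Gronwall's inequality gives $|q(t)-\varphi_{\gamma t}(q(0))|\leq C\delta$. For small $\delta$, the configuration therefore stays in $\Omega_0$ until time $T/\gamma$, and $q(T/\gamma)\in\mathcal F_{a/2}$.

\emph{Step 3: staying in the funnel.} For $t\geq T/\gamma$, \eqref{Zb} gives $Z\leq C\delta$. Combining \eqref{scale}, \eqref{funnel} and \eqref{dev}, we find that in $\mathcal F_a$
\begin{align*}
\dot\Phi&\leq\gamma z_1^{r-1}\big(-\tfrac12\Phi+C\delta\big),\\
|\dot\tau+\gamma z_1^{r-1}|&\leq\gamma z_1^{r-1}\big(\tfrac14+C\delta\big).
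\end{align*}
For small $\delta$, the first inequality prevents $\Phi$ from reaching $a/2$. The second gives
\begin{equation}\label{z1}
\tfrac12(r-1)\gamma\leq\frac{d}{dt}z_1^{1-r}\leq\tfrac32(r-1)\gamma.
\end{equation}
In particular, $z_1$ does not vanish in finite time. On bounded time intervals the state stays in a compact subset of $U\times\mathbb R^{m+k}$, so the solution is global and unique.

As $d\asymp z_1$, \eqref{z1} proves \eqref{rate}. Finally, $|\nu|=O(z_1^r)$, $|v-v_*|=O(z_1^{2r-1})$ and $|K|=O(z_1^{1-r})$. Equation \eqref{uform} then gives $|u|=O(z_1^r)$, which proves \eqref{rateu}. \qed
\end{pf}

The two propositions together solve the problem of Section \ref{sec:prob}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2}(a) hold. For every initial state $(q_0,0)$ with $q_0\in U$, every $\mu>0$ and every $\varepsilon\in(0,\frac12]$, the value \eqref{value} satisfies
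\[
\frac{c_1\varepsilon}{\mu}\leq\varrho\leq\frac{C}{\mu}.
\]
The constants are independent of $\mu$ and $\varepsilon$, and $C$ is uniform for $q_0$ in compact subsets of $U$. The upper bound is achieved by the static law \eqref{law}.
\end{thm}
\begin{pf}
The lower bound is Proposition \ref{prop:lower}(iii). For the upper bound, apply Proposition \ref{prop:upper} with $k_d=\max\{\mu,1/\delta\}$ and $\gamma=\delta\mu$. \qed
\end{pf}

\section{The Chaplygin sleigh}\label{sec:sleigh}
Let $q=(x,y,\theta)$ be the position and heading of the blade. Let $v_1$, $v_2$ and $\sigma$ be its forward, angular and lateral velocities. The sleigh has mass $m_s$ and central moment of inertia $J_s$, and its centre of mass is a distance $l$ ahead of the blade. The momenta are
\[
p_1=m_sv_1,\quad\pi=m_s(\sigma+lv_2),\quad p_2=J_sv_2+l\pi,
\]
and they satisfy
\begin{equation}\label{sleigh}
\dot p=\begin{bmatrix}v_2\pi\\-m_slv_1v_2\end{bmatrix}+u-Dv,\qquad\dot\pi=-m_sv_1v_2-f.
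\end{equation}
For $\sigma=0$ this is the model of \cite{FDM18}. In their coordinates $z_1=\theta$, $z_2=x\cos\theta+y\sin\theta$ and $z_3=x\sin\theta-y\cos\theta$, the kinematics are
\[
\dot z_1=v_2,\quad\dot z_2=v_1-z_3v_2,\quad\dot z_3=z_2v_2-\sigma.
\]
Here $r=2$, $B=[0\ \ m_sl]$ and $\Xi=-m_sv_1v_2$. Assumption \ref{A2}(b) therefore holds whenever $l\neq0$. By Corollary \ref{cor:exp}, a slight difference in grip between the two edges of the blade makes this sleigh impossible to stabilise exponentially.

The design can be made explicit on $U=\{\theta\neq0\}$. Put $\alpha=z_3+5z_2/\theta-9z_3/\theta^2$ and
\begin{equation}\label{sleighlaw}
u=-k_p\begin{bmatrix}0\\\theta\end{bmatrix}
-\frac{k_d}{|\theta|}\begin{bmatrix}1&-\alpha\\-\alpha&1+\alpha^2\end{bmatrix}v.
\end{equation}
This is a torsional spring together with a singular damper. It has the form \eqref{law} with $V=\theta^2/2$ and $h=-|\theta|\theta\,(\alpha,1)$. For $\theta>0$ and $w=(z_2/\theta,z_3/\theta^2)$, the flow of $Qh$ is
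\[
\dot\theta=-\theta^2,\qquad\dot w=\theta\begin{bmatrix}-4&9\\-1&2\end{bmatrix}w.
\]
Both eigenvalues of this matrix equal $-1$. Hence \eqref{funnel} holds on the whole half-space, with $h_0=-(\alpha,1)$ and $\Phi=\theta+w^\top Lw$ for a constant $L>0$. The bounds at the start of the proof of Proposition \ref{prop:upper} hold with $\chi=\theta$, so that proof applies unchanged. The case $\theta<0$ follows by reflection.

Under \eqref{gains}, the law \eqref{sleighlaw} thus gives $d=O(1/t)$ and $|\nu|+|u|=O(1/t^2)$. From a sufficiently late state it keeps the motion in $\mathcal N$ for every admissible friction. If $l\neq0$, such a state has $\pi\neq0$, since $|v_2|\asymp\theta^2$ and $\sigma=O(|\theta|^3)$. By Proposition \ref{prop:lower}(ii), no controller that keeps the motion in $\mathcal N$ can guarantee $d=o(1/t)$ from there.

\begin{rem}
Some coupling assumption is necessary. Take $l=0$ and $D=0$, and delete the factor $1/|\theta|$ from \eqref{sleighlaw}, so that $h=-\theta(\alpha,1)$. The inertia matrix is now diagonal, so $v-\gamma h$ and $\sigma$ can be estimated separately. For $\theta>0$ put
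\[
Z=\frac{|v-\gamma h|_M}{\gamma\theta}+\frac{|\sigma|}{\gamma\theta^2},
\]
where $|\cdot|_M$ is the kinetic energy norm. Then $|\gamma\dot h|\leq C\gamma^2\theta(1+Z)$ and $|\nu|^2\leq C\gamma^2\theta^2(1+Z)^2$, so \eqref{sleigh} again gives \eqref{Z}. Steps 2 and 3 apply with the factor $z_1^{r-1}$ removed, and yield $\dot\tau\leq-\gamma/2$. Under \eqref{gains}, the balanced sleigh therefore converges exponentially for every admissible friction.
\end{rem}

\section{Conclusion}\label{sec:concl}
For fully coupled bracket-generating systems with uncertain viscous friction, the best guaranteed rate of regulation from almost every rest configuration is $t^{-1/(r-1)}$. For the offset Chaplygin sleigh it is $1/t$ among controllers that keep the motion near the target. Potential energy shaping with damping of order $d^{1-r}$ attains these rates, and the momentum and input tend to zero. The proposed law is singular on a null set, its gains require bounds on the plant, and Lyapunov stability in the original coordinates is not claimed. Friction with stiction, the exact dependence of $\varrho$ on $\varepsilon$, and couplings outside Assumption \ref{A2} remain to be studied.

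\appendix
\section{Proofs}
\begin{pf*}{Proof of Lemma \ref{lem:per}}
Under $z_1=t=e^\tau$ and $z_j=t^{r_j}w_j$, the system becomes
\[
dz/dt=Y_\alpha(z),\qquad Y_\alpha=\hat X_1+\sum_{i\geq2}\alpha_i\hat X_i.
\]
Let $\lambda(t)$ solve the adjoint equation along a trajectory. The linear form $H_t(Y)=\lambda^\top Y(z)$ on $\mathfrak g$ then satisfies
\begin{equation}\label{coad}
\dot H_t(Y)=H_t([Y_\alpha,Y]).
\end{equation}
This is a linear equation on $\mathfrak g^*$ that does not involve $z$.

For a piecewise constant $\alpha$ on an interval $[1,t_1]$, let $\mathcal E(\alpha)$ be the space of initial values in \eqref{coad} for which $H_t(\hat X_i)\equiv0$ for all $i$. Choose $t_1>1$ and $\alpha$ to minimise its dimension. Appending further constant pieces cannot shrink $\mathcal E(\alpha)$. Each solution starting in it therefore satisfies
\[
H_{t_1}\big(e^{s_1\operatorname{ad}Y_1}\cdots e^{s_j\operatorname{ad}Y_j}\hat X_i\big)=0
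\]
for all $j$, all $s_1,\dots,s_j\geq0$ and all $Y_1,\dots,Y_j$ in the affine space $\hat X_1+\operatorname{span}\{\hat X_2,\dots,\hat X_m\}$. Differentiate once in each of $s_1,\dots,s_j$ at zero. By multilinearity, $H_{t_1}$ annihilates every right-nested bracket of the generators. Thus $H_{t_1}=0$, and $\mathcal E(\alpha)=\{0\}$.

Extend $\alpha$ periodically in $\tau$, with period $\log t_1$. As $F$ is triangular, the formulas
\[
w_j(\tau)=\int_{-\infty}^\tau e^{r_j(\tau'-\tau)}\sum_{i\geq2}\alpha_i\,a_{ij}(1,w)\,d\tau'
\]
successively define a periodic solution.

Suppose that its linearisation is not controllable over the period. Variations of $\alpha$ leave $z_1$ fixed. Hence there is a nonzero adjoint solution with $\lambda_1(t_1)=0$ and $H_t(\hat X_i)\equiv0$ for $i\geq2$. Then $H_t(\hat X_1)=H_t(Y_\alpha)$, which is constant on each piece by \eqref{coad}. It is also continuous, and it vanishes at $t_1$ because $\hat X_1=\partial/\partial z_1$. So $H_1\in\mathcal E(\alpha)=\{0\}$. Since $\mathfrak g$ spans $\mathbb R^n$, this gives $\lambda=0$, a contradiction.

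Finally, mollify $\alpha$ periodically. The periodic solution and its controllability Gramian are continuous under bounded $L^1$ convergence of $\alpha$. A sufficiently fine mollification therefore preserves controllability. \qed
\end{pf*}

\begin{pf*}{Proof of Lemma \ref{lem:ext}}
Extend $h_0$ from $\mathcal F_{2a}$ to a bounded smooth function on $\mathbb R^n\setminus\{0\}$. Choose a smooth $\chi>0$ on this set, equal to $z_1$ on $\mathcal F_{2a}$, with $\chi\leq Cd$ and $\chi|Q|\leq C$. Let $\zeta\geq0$ be smooth, equal to $0$ on $\mathcal F_a$ and to $1$ outside $\mathcal F_{2a}$. Consider
\[
\dot q=\chi Q(h_0+\eta),\qquad I_T=\int_0^T\big(\tfrac12|\eta|^2+\zeta(q)\big)dt.
\]
By the bounds on $\chi$, controls bounded in $L^2(0,T)$ keep trajectories from compact sets within compact subsets of $\mathbb R^n\setminus\{0\}$. Let $W(q)=\inf_\eta I_\infty(q,\eta)$. Then $W=0$ on $\mathcal F_a$, by taking $\eta=0$. Chow's theorem on the connected set $\mathbb R^n\setminus\{0\}$ shows that $W$ is locally bounded.

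\emph{Reduction to a finite horizon.} Let $\hat\Phi=\Phi$ on $\mathcal F_{2a}$ and $\hat\Phi=2a$ elsewhere. On $\mathcal F_{2a}\setminus\mathcal F_a$, \eqref{scale} and \eqref{funnel} give $\dot\Phi\leq-a/2+C|\eta|$. Outside $\mathcal F_{2a}$ we have $\zeta=1$. Thus, outside $\mathcal F_a$,
\[
\tfrac a4\leq-\tfrac{d}{dt}\hat\Phi+C\big(\tfrac12|\eta|^2+\zeta\big).
\]
A trajectory that avoids $\mathcal F_a$ on $[0,T]$ therefore has $T\leq C(1+I_T)$. Consequently, on any small ball, $W=\inf_\eta I_T$ for all large $T$. The infimum is attained, by weak compactness in $L^2$, and optimal trajectories enter $\mathcal F_a$.

The endpoint is free, so the maximum principle holds in normal form. An optimal trajectory lifts to an orbit $(q,\lambda)$ of the Hamiltonian
\[
\chi\lambda^\top Qh_0-\tfrac12\chi^2|Q^\top\lambda|^2+\zeta
\]
with $\lambda(T)=0$. Its initial covector is $\lambda=\nabla_qI_T(q,\eta)$, and we call such a covector optimal. All optimal pairs $(q,\lambda)$ lie on one embedded $n$-dimensional manifold $\Sigma$, the preimage of $\{\lambda=0\}$ under the time-$T$ flow. The functions $I_T(\cdot,\eta)$ have uniform $C^2$ bounds for optimal $\eta$, so
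\begin{equation}\label{semi}
W(q')\leq W(q)+\lambda^\top(q'-q)+C|q'-q|^2.
\end{equation}
In particular, $W$ is locally semiconcave.

\emph{Smoothness.} Let $U$ be the set of points at which a $C^2$ function locally touches $W$ from below. It contains $\mathcal F_a$. By Alexandrov's theorem, a locally semiconcave function has a second-order expansion almost everywhere \citep{CS04}. Hence $U$ has full measure.

Let $q_0\in U$ and let $\lambda_0$ be the gradient of the touching function at $q_0$. By \eqref{semi}, it is the only optimal covector there. Let $\lambda$ be optimal at a nearby point $q$. Combining the lower support at $q_0$ with \eqref{semi} at $q$ and at $q_0$ gives
\[
(\lambda_0-\lambda)^\top(q'-q)\leq C\big(|q'-q|^2+|q-q_0|^2\big).
\]
Taking $q'-q$ of length $|q-q_0|$ in the direction of $\lambda_0-\lambda$ yields $|\lambda-\lambda_0|\leq C|q-q_0|$.

This holds for every nearby $q$. Limits of difference quotients then show that the tangent space of $\Sigma$ at $(q_0,\lambda_0)$ projects onto $\mathbb R^n$. Thus $\Sigma$ is locally the graph of a smooth map, and all nearby optimal covectors lie on this graph. By \eqref{semi}, applied in both directions, the map is $\nabla W$. So $U$ is open and $W$ is smooth on $U$.

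\emph{Invariance.} Let $(q(\cdot),\eta)$ be optimal from $q_0\in U$, and fix $t>0$. For $y$ near $q(t)$, let $x(y)$ be the initial point that the same control steers to $y$ in time $t$. Dynamic programming gives
\[
W(y)\geq W(x(y))-I_t(x(y),\eta),
\]
with equality at $y=q(t)$. The right-hand side is smooth, so $q(t)\in U$. Since $W$ is smooth along the trajectory, dynamic programming also gives $\eta=-\chi Q^\top\nabla W$.

It remains to set $h=\chi^r(h_0-\chi Q^\top\nabla W)$. The solutions of $\dot q=Qh$ are reparametrised optimal trajectories, and $h=z_1^rh_0$ on $\mathcal F_a$. \qed
\end{pf*}

\end{document}
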